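# Technical Note: An Integral Test for the Unbatched IPA Estimator of Quantile Sensitivities

Claude

*Autonomous unpublished manuscript*

Jiang and Fu (2015) obtained strong consistency of the unbatched infinitesimal perturbation analysis (IPA) estimator of a quantile sensitivity by assuming that the sample derivative is a function of the output. We determine how far this result can be improved when the estimator is computed from one growing i.i.d. sample. For any joint distribution of output and derivative, and any monotone sequence of tolerances, an explicit integral test decides whether the error exceeds the tolerance infinitely often. When the output distribution is continuously differentiable with positive density near the quantile, the test gives a necessary and sufficient condition for strong consistency and the exact exponent of almost sure convergence. We also construct Lipschitz models in which the estimator is asymptotically normal at rate $n^{-1/2}$ on a set of quantile levels of measure arbitrarily close to one, yet is strongly consistent at no level.

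*Key words:* quantile, gradient estimation, concomitants of order statistics, strong consistency, upper and lower classes

## 1. Introduction

The cheapest way to differentiate a simulated quantile is to find the replication that produced the sample quantile and report its sample derivative. Hong (2009) introduced this IPA estimator and showed that it is asymptotically unbiased but generally inconsistent. He restored consistency by batching. Liu and Hong (2009) did so by kernel smoothing, and Fu, Hong and Hu (2009) by conditioning. Jiang and Fu (2015) identified a case that needs no repair: if the sample derivative is a function of the output, then under regularity conditions the unbatched estimator is strongly consistent, with an error of order $n^{-1/2}$ in distribution. Jiang and Fu (2016) later studied weak consistency and central limit theorems for dependent output.

In statistical terms, the estimator is the concomitant of a central order statistic. Limit distributions of concomitants go back to David and Galambos (1974) and Yang (1977). For the related problem of nearest neighbor regression at a fixed point, Devroye (1982) gave necessary and sufficient conditions on the weights for consistency, and Cesari and Colomboni (2020) related mean convergence of the single nearest neighbor rule to Lebesgue points. These results do not cover the almost sure behavior here, which depends on all the replications that the sample quantile visits as it moves.

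This note describes that behavior exactly for i.i.d. replications. Theorem 1 is a zero–one test for the concomitant to enter a monotone sequence of sets infinitely often, and it needs no moment or smoothness assumption. It extends the Kolmogorov–Erdős–Feller test (Erdős 1942, Feller 1943), which applies to the sample quantile itself through the representation of Bahadur (1966). To our knowledge, no such test was available for concomitants. Under the local smoothness assumption of Jiang and Fu (2015), Theorem 2 replaces their functional relationship by a necessary and sufficient condition, and Theorem 3 gives matching upper and lower bounds on the almost sure rate exponent. Proposition 1 shows that violating the relationship with arbitrarily small probability can destroy strong consistency at every quantile level.

## 2. Integral Test for the IPA Estimator

Let $h=h(X(\theta);\theta)$ be a simulation output with distribution function $F(\cdot;\theta)$, where $\theta$ lies in an open interval. Fix $\theta$ and $\alpha\in(0,1)$, and suppose that $D=dh/d\theta$ exists w.p.1. Write $q=q_\alpha(\theta)$ for the $\alpha$-quantile of $h$, and put $\sigma=\sqrt{\alpha(1-\alpha)}$. The data are i.i.d. copies $Z_i=(h_i,D_i)$ of $Z=(h,D)$.

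It is convenient to work on the probability scale. Let
$$U=F(h-;\theta)+\zeta\,[F(h;\theta)-F(h-;\theta)],\qquad V=U-\alpha,$$
where $\zeta$ is an independent uniform variable on $(0,1)$. Then $U$ is uniform, and sorting the $U_i$ sorts the $h_i$, with any ties broken at random. Let $\tau_n$ be the index of the $\lceil\alpha n\rceil$th smallest of $U_1,\dots,U_n$, and set
$$\hat q_n=h_{\tau_n},\qquad Q_n=V_{\tau_n},\qquad I_n=D_{\tau_n}.$$
Thus $\hat q_n$ is the sample quantile and $I_n$ is the unbatched IPA estimator. Below, $c$ and $C$ denote positive constants that may change from line to line, and "i.o." means infinitely often.

For Borel sets $B_n\subset\mathbb R^2$, define
$$\Lambda_n(r)=n\Pr\{Z\in B_n,\ |V|\le\sigma r/\sqrt n\}$$
and
$$J=\sum_{n=1}^\infty\frac1n\int_0^\infty r^2e^{-r^2/2}\min\{1,\Lambda_n(r)\}\,dr. \tag{1}$$
Among the first $n$ replications, $\Lambda_n(r)$ is the expected number that fall in $B_n$ and lie within $r$ standard errors of the quantile. We show that $J$ decides whether $Z_{\tau_n}\in B_n$ i.o. Three lemmas are needed. The first says that the sample quantile cannot jump over an existing replication.

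**Lemma 1.** *If $i\le m\le n$ and $V_i$ lies between $Q_m$ and $Q_n$, endpoints included, then $\tau_l=i$ for some $l\in[m,n]$.*

*Proof:* For $l\ge i$, the integer $\#\{j\le l:V_j\le V_i\}-\lceil\alpha l\rceil$ has the sign of $V_i-Q_l$. It changes by at most one at each step, so it vanishes for some $l\in[m,n]$. □

The replications available to be visited and the motion of the sample quantile come from the same data. The second lemma separates them. Put $w_i=i^{-1/3}/2$, and call the index $i$ *inner* if
$$-\alpha w_i\le V_i\le(1-\alpha)w_i .$$
Let $\mathcal G$ be the $\sigma$-field generated by the set of inner indices and the values $(V_i,Z_i)$ at those indices. Put $\epsilon_n=n^{-1/10}$.

**Lemma 2.** *On an extension of the probability space there is a standard Brownian motion $W$, independent of $\mathcal G$, such that $Y_n=W(n)/\sqrt n$ satisfies, w.p.1,*
$$\left|\sqrt n\,Q_n/\sigma-Y_n\right|\le\epsilon_n\quad\text{for all large }n. \tag{2}$$

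*Proof:* Let $\xi_i=\mathbf 1\{V_i\le0\}$. Let $\tilde\xi_i$ be a new independent Bernoulli$(\alpha)$ variable if $i$ is inner, and let $\tilde\xi_i=\xi_i$ otherwise. Since
$$\Pr\{\xi_i=1\mid i\text{ is not inner}\}=\frac{\alpha-\alpha w_i}{1-w_i}=\alpha,$$
the $\tilde\xi_i$ are i.i.d. Bernoulli$(\alpha)$ and independent of $\mathcal G$. The differences $\tilde\xi_i-\xi_i$ are independent and centered, with variances at most $w_i$. As $\sum_i w_i\,i^{-4/5}<\infty$, Kolmogorov's strong law gives $\sum_{i\le n}(\tilde\xi_i-\xi_i)=o(n^{2/5})$ w.p.1.

We now use two classical results. The representation of Bahadur (1966), applied to uniform variables, states that w.p.1
$$nQ_n=\sum_{i\le n}(\alpha-\xi_i)+O(n^{1/4}\log n).$$
The approximation of Komlós, Major and Tusnády (1976) for bounded i.i.d. summands gives a Brownian motion such that w.p.1
$$\sum_{i\le n}(\alpha-\tilde\xi_i)=\sigma W(n)+O(\log n).$$
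Generate $W$ from its conditional law given $(\tilde\xi_i)$, using independent randomness. Then $W$ is independent of $\mathcal G$, and $nQ_n=\sigma W(n)+o(n^{2/5})$, which gives (2). □

The definition of inner indices shows that, for all large $n$,
$$i\le n\ \text{ and }\ \sqrt n\,|V_i|/\sigma\le n^{1/20}\quad\Longrightarrow\quad i\text{ is inner}. \tag{3}$$
By (2) and the law of the iterated logarithm, w.p.1 the sequence $Q_n$ is $O(\sqrt{\log\log n/n})$ and changes sign i.o. Hence $\tau_n$ is inner for all large $n$. Also $\tau_n\to\infty$, because no $V_i$ is zero.

For $x\in[0,\infty]$, let
$$G(x)=\int_x^\infty r^2e^{-r^2/2}\,dr .$$
The third lemma is a variant of Kolmogorov's test; see Cuzick (1981) for related crossing estimates with general boundaries. Our boundaries oscillate and jump, so Appendix A gives a proof in the form required.

**Lemma 3.** *Let $r_n\in[0,\infty]$ be deterministic, with $r_n/\sqrt n$ nonincreasing.*

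*(i) If $\sum_nG(r_n)/n<\infty$, then w.p.1 $|Y_n|<r_n-\epsilon_n$ for all large $n$.*

*(ii) If $\sum_nG(r_n)/n=\infty$, then w.p.1 $Y_n\ge r_n+\epsilon_n$ i.o.*

We can now prove the main result. The choice $B_n=\{|D-q'_\alpha(\theta)|>c_n\}$ decides, for every monotone sequence $c_n$, whether the error of $I_n$ eventually stays within $c_n$.

**Theorem 1.** *Let $Z$ have any distribution, and let $(B_n)$ be a nondecreasing or nonincreasing sequence of Borel sets. Then*
$$\Pr\{Z_{\tau_n}\in B_n\text{ i.o.}\}=\begin{cases}0&\text{if }J<\infty,\\ 1&\text{if }J=\infty.\end{cases}$$
*For nonincreasing sets, $J<\infty$ if and only if $\sum_na_n<\infty$, where*
$$a_n=\Pr\{Z\in B_n,\ |V|\le\sigma/\sqrt n\}.$$

*Proof:* **Nondecreasing sets.** With $\min\emptyset=\infty$, define
$$R_n^\pm=\frac{\sqrt n}{\sigma}\min\{|V_i|:\ i\le n,\ i\text{ inner},\ \pm V_i>0,\ Z_i\in B_n\},$$
and let $R_n=\min\{R_n^+,R_n^-\}$. All three sequences are $\mathcal G$-measurable and are nonincreasing after division by $\sqrt n$. Since $W$ is independent of $\mathcal G$, Lemma 3 applies to them conditionally on $\mathcal G$. We also use the identity
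$$\mathbb E[G(R)]=\int_0^\infty r^2e^{-r^2/2}\Pr\{R\le r\}\,dr, \tag{4}$$
valid for any random $R\in[0,\infty]$.

Suppose $J<\infty$. The union bound gives $\Pr\{R_n\le r\}\le\min\{1,\Lambda_n(r)\}$, so $\sum_nG(R_n)/n<\infty$ w.p.1 by (4). Lemma 3(i) and (2) give $\sqrt n|Q_n|/\sigma<R_n$ for all large $n$. Since $\tau_n$ is eventually inner, this forces $Z_{\tau_n}\notin B_n$ for all large $n$.

Suppose $J=\infty$. For $j\ge1$ and $2^j\le n<2^{j+1}$, define $\tilde R_n\ge R_n$ in the same way as $R_n$, but using only indices in $(2^{j-1},2^j]$. There are at least $n/4$ such indices. By (3), for large $n$ and $r\le n^{1/20}$,
$$\Pr\{\tilde R_n\le r\}\ge1-e^{-\Lambda_n(r)/4}\ge\tfrac15\min\{1,\Lambda_n(r)\}.$$
The range $r>n^{1/20}$ contributes a finite amount to (1). Therefore (4) gives $\sum_n\mathbb E[G(\tilde R_n)]/n=\infty$.

The block sums $\sum_{2^j\le n<2^{j+1}}G(\tilde R_n)/n$ are independent and take values in $[0,G(0)]$. Their means have an infinite sum, so their sum is infinite w.p.1. Thus w.p.1 at least one of the two series $\sum_nG(R_n^\pm)/n$ diverges.

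On the event that the series for $R_n^+$ diverges, Lemma 3(ii) and (2) give $\sqrt nQ_n/\sigma\ge R_n^+$ i.o. For each such $n$ there is an $i\le n$ with $0<V_i\le Q_n$ and $Z_i\in B_n$. Since $Q_m<0$ for some $m>n$, Lemma 1 gives an $l\ge n$ with $\tau_l=i$. Then $Z_{\tau_l}\in B_n\subset B_l$. The argument for $R_n^-$ is the same with $-W$ in place of $W$.

**Nonincreasing sets.** Let $L=\#\{n:Z\in B_n\}$ and $a=\sum_na_n$, so that $a=\mathbb E\min\{L,\lfloor\sigma^2/V^2\rfloor\}$. Then
$$\sum_n\frac{\Lambda_n(r)}n=\mathbb E\min\{L,\lfloor\sigma^2r^2/V^2\rfloor\}\le(1+r^2)(1+a). \tag{5}$$
Hence $a<\infty$ implies $J<\infty$. Conversely, $J\ge G(1)\sum_n\min\{1/n,a_n\}$, and $a_n$ is nonincreasing. If $J<\infty$, Cauchy condensation gives $\sum_j\min\{1,2^ja_{2^j}\}<\infty$. It follows that $\sum_j2^ja_{2^j}<\infty$, and so $a<\infty$.

Suppose $a<\infty$. Let $M_i=\sup_{t\ge i}\sqrt i\,|W(t)|/t$. By scaling and time inversion, $M_i$ has the law of $M=\sup_{t\le1}|W(t)|$. Consider the events
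$$E_i=\{i\text{ inner},\ Z_i\in B_i,\ \sqrt i\,|V_i|/\sigma\le M_i+1\}.$$
Independence of $W$ and $\mathcal G$, together with (5), gives
$$\sum_i\Pr\{E_i\}\le\mathbb E\sum_i\frac{\Lambda_i(M+1)}i<\infty .$$
If $n$ is large and $Z_{\tau_n}\in B_n$, then $E_i$ occurs for $i=\tau_n$. Indeed, $i$ is inner, $B_n\subset B_i$, and by (2)
$$\sqrt i\,|V_i|/\sigma\le\sqrt{i/n}\,(|Y_n|+1)\le M_i+1.$$
Since $\tau_n\to\infty$ and only finitely many $E_i$ occur, this happens for only finitely many $n$.

Suppose $a=\infty$. Then $\sum_ia_{2i}=\infty$. By (3) and the second Borel–Cantelli lemma, the $\mathcal G$-measurable set
$$\{i\text{ inner}:\ Z_i\in B_{2i},\ |V_i|\le\sigma/\sqrt i\}$$
is infinite w.p.1. Condition on $\mathcal G$. The events $\{Y_i\ge3,\ Y_{2i}\le-3\}$ have a common positive probability, so with positive probability they occur for infinitely many $i$ in this set. That probability is one, because the tail $\sigma$-field of $W$ is trivial. For each large such $i$, (2) gives $Q_{2i}<V_i<Q_i$. By Lemma 1, $\tau_l=i$ for some $l\in[i,2i]$, and then $Z_{\tau_l}\in B_{2i}\subset B_l$. □

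**Example 1.** Jiang and Fu (2015, Example 3) consider $h=\theta X_1+X_2$ with independent standard normal inputs. Here
$$D=X_1=\frac{\theta h}{1+\theta^2}+\frac{N}{\sqrt{1+\theta^2}},$$
where $N$ is standard normal and independent of $h$. For $B_n=\{|N|>\kappa\sqrt{\log n}\}$, we have $a_n=n^{-(1+\kappa^2)/2+o(1)}$. This is summable for $\kappa>1$ and not for $\kappa<1$. Therefore
$$\limsup_{n\to\infty}\frac{|I_n-q'_\alpha(\theta)|}{\sqrt{\log n}}=\frac1{\sqrt{1+\theta^2}}\quad\text{w.p.1.}$$

## 3. Strong Consistency and Convergence Rates

We apply Theorem 1 first with fixed tolerances and then with shrinking ones. Jiang and Fu (2015, Proposition 2) obtain strong consistency from the following two assumptions, of which we keep only the first.

**A1.** Near $(q,\theta)$, the function $F$ is continuously differentiable in both arguments, and the density $f=\partial_1F$ is positive.

**A2.** $D=\phi(h)$ for some function $\phi$.

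Under A1, the sensitivity $q'=q'_\alpha(\theta)$ exists by the implicit function theorem. Moreover, $V\to0$ if and only if $h\to q$, and in that limit
$$V/(h-q)\to f(q;\theta)>0. \tag{6}$$
For a fixed set $B$, we have $\sum_na_n=\mathbb E[\lfloor\sigma^2/V^2\rfloor\mathbf 1\{Z\in B\}]$. Under A1, Theorem 1 therefore gives
$$\Pr\{Z_{\tau_n}\in B\text{ i.o.}\}=0\text{ or }1\quad\text{according as}\quad\mathbb E\left[\frac{\mathbf 1\{Z\in B\}}{(h-q)^2}\right]<\infty\text{ or }=\infty. \tag{7}$$

### 3.1. Strong Consistency

To connect (7) with the error at a fixed sample size, we need the usual formula for the law of a concomitant (cf. Yang 1977) and two binomial estimates. The proof is in Appendix B.

**Lemma 4.** *Let $g_n(v)=n\Pr\{\mathrm{Bin}(n-1,\alpha+v)=\lceil\alpha n\rceil-1\}$. Then*
$$\Pr\{Z_{\tau_n}\in B\}=\mathbb E[g_n(V)\mathbf 1\{Z\in B\}].$$
*With constants depending only on $\alpha$, we have $g_n(v)\le C\sqrt n\,e^{-nv^2}$ for all $n$ and $v$, and $g_n(v)\ge c\sqrt n$ when $n$ is large and $|v|\le n^{-1/2}$.*

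**Theorem 2.** *Under A1, the following are equivalent.*

*(i) $I_n\to q'$ w.p.1.*

*(ii) $\mathbb E\left[(h-q)^{-2}\,\mathbf 1\{|D-q'|>\varepsilon\}\right]<\infty$ for every $\varepsilon>0$.*

*(iii) $\sum_nn^{-1/2}\Pr\{|I_n-q'|>\varepsilon\}<\infty$ for every $\varepsilon>0$.*

*If they fail, then $\Pr\{I_n\to q'\}=0$.*

*Proof:* The equivalence of (i) and (ii), and the last assertion, follow from (7) with $B=\{|D-q'|>\varepsilon\}$. Lemma 4 and $g_1=1$ give
$$cv^{-2}\le\sum_nn^{-1/2}g_n(v)\le Cv^{-2}.$$
Thus the series in (iii) is within constant factors of $\mathbb E[V^{-2}\mathbf 1\{Z\in B\}]$. By (6), this is finite exactly when the expectation in (ii) is finite. □

**Remark 1.** By Chebyshev's inequality, (ii) holds if $y\mapsto\mathbb E[(D-q')^2\mid h=y]$ vanishes at $q$ and is twice differentiable there. By (iii), an error of order $n^{-1/2}$ in $L^p$, for any $p>1$, also implies strong consistency. The weight $n^{-1/2}$ in (iii) reflects the roughly $\sqrt n$ replications that compete to be the sample quantile, a scale familiar from one-pass median selection (Munro and Paterson 1980).

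**Remark 2.** The room for relaxing A2 lies in individual quantile levels. Suppose that $F(\cdot;\theta)$ is continuous and that $I_n$ converges in probability to a constant at every level in a Borel set $A$. For $\alpha\in A$, the lower bound in Lemma 4 shows that the law of $D$ given $|U-\alpha|\le n^{-1/2}$ tends to a point mass. Lebesgue differentiation of the first two conditional moments of $\arctan D$ then gives $\mathrm{Var}(\arctan D\mid U=\alpha)=0$ for almost every $\alpha\in A$. Hence A2 holds w.p.1 on the event $\{U\in A\}$.

It is natural to ask whether A2 suffices when it holds with high probability. The following construction shows that it does not, even when the estimator keeps the normal limit it would have under A2. It also shows that $p>1$ in Remark 1 cannot be replaced by $p=1$.

**Proposition 1.** *For each $\delta\in(0,1/3]$, there is a model with sample paths that are $3$-Lipschitz in $\theta\in(1,2)$ and with the following properties at every $\theta$.*

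*(i) The output $h$ is uniform on $(0,\theta)$, so A1 holds at every level, with $q'=\alpha$. The derivative $D$ exists w.p.1, $\mathbb E[D\mid h]=h/\theta$, and $\Pr\{D=h/\theta\}\ge1-\delta$.*

*(ii) For every $\alpha\in(0,1)$, $\limsup_n|I_n-q'|=\theta$ w.p.1.*

*(iii) On a set of levels of Lebesgue measure at least $1-\delta$,*
$$\sqrt n\,(I_n-q')\xrightarrow{d}\mathcal N(0,\alpha(1-\alpha)).$$
*This set contains $\alpha=1/3$, where in addition $\mathbb E|I_n-q'|=O(n^{-1/2})$.*

*Proof:* The open set
$$\mathcal O=\bigcup_{j\ge1}\ \bigcup_{k=0}^{2^j-1}\left(k2^{-j},\ k2^{-j}+\delta4^{-j}\right)$$
has measure at most $\delta$. We call $j$ the generation of an interval in this union. Let $X_1$ be uniform on $(0,1)$, and let $X_2$ be an independent fair sign. If $X_1\notin\mathcal O$, put $u(\theta)=X_1$. Otherwise, let $u(\theta)$ be the position at time $\theta$ of a particle that starts at $X_1$ with velocity $X_2$ and is reflected at the endpoints of its component of $\mathcal O$. Set $h=\theta u(\theta)$, which is $3$-Lipschitz on $(1,2)$.

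Unfolding the reflections turns the motion in each component into a rotation of a circle. The motion therefore preserves the uniform position and the independent fair direction. At each fixed $\theta$, it follows that $U=u(\theta)$ is uniform and that w.p.1
$$D=U+\theta\eta\,\mathbf 1\{U\in\mathcal O\},$$
where $\eta$ is a fair sign independent of $U$. This proves (i), and gives
$$I_n-q'=Q_n+\theta\eta_{\tau_n}\mathbf 1\{U_{\tau_n}\in\mathcal O\}. \tag{8}$$

For every $\alpha$ and $j$, some interval of generation $j$ lies entirely within distance $2^{-j}$ of $\alpha$. Hence
$$\int_{\mathcal O\cap[\alpha-2^{-j},\,\alpha+2^{-j}]}\frac{du}{(u-\alpha)^2}\ge\delta\quad\text{for all }j.$$
These integrals would tend to zero if the integral over $\mathcal O$ were finite, so it is infinite. By (7), $U_{\tau_n}\in\mathcal O$ i.o. w.p.1, and (ii) follows from (8).

Let $m(t)$ be the measure of $\mathcal O\cap(\alpha-t,\alpha+t)$. Lemma 4 gives
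$$\Pr\{U_{\tau_n}\in\mathcal O\}\le C\sqrt n\int_{\mathcal O}e^{-n(u-\alpha)^2}du=2C\sqrt n\int_0^\infty m(s/\sqrt n)\,se^{-s^2}ds. \tag{9}$$
By the Lebesgue density theorem, $m(t)=o(t)$ for almost every $\alpha\notin\mathcal O$. At these levels (9) tends to zero by dominated convergence, since $m(t)\le2t$. The normal limit then follows from (2) and (8).

Finally, take $\alpha=1/3$. Since $|1/3-k2^{-j}|\ge2^{-j}/3$ and $\delta4^{-j}\le2^{-j}/6$, every interval of generation $j$ is at distance at least $2^{-j}/6$ from $\alpha$. Only generations with $2^{-j}\le6t$ can meet $(\alpha-t,\alpha+t)$, and each does so with at most $2t2^j+2\le14t2^j$ intervals. Summing their lengths gives $m(t)\le168\delta t^2$, so (9) is $O(n^{-1/2})$. Lemma 4 also gives $\mathbb E|Q_n|=O(n^{-1/2})$, and (8) completes the proof. □

### 3.2. Almost Sure Convergence Rates

The polynomial rate is determined by an integral of the same form as in Theorem 2. With $\sup\emptyset=0$, let
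$$\gamma^*=\sup\left\{\gamma>0:\ \mathbb E\left[\frac{\mathbf 1\{|D-q'|>|h-q|^\gamma\}}{(h-q)^2}\right]<\infty\right\}\in[0,\infty].$$

**Theorem 3.** *Suppose that A1 holds. If $0<\beta<\gamma^*/2$, then $n^\beta|I_n-q'|\to0$ w.p.1. If $\beta>\gamma^*/2$, then $\limsup_nn^\beta|I_n-q'|=\infty$ w.p.1.*

*Proof:* In the first case, choose $\gamma>2\beta$ for which the expectation is finite. By (7), w.p.1 $|I_n-q'|\le|\hat q_n-q|^\gamma$ for all large $n$. By (2) and (6), $\hat q_n-q=O(\sqrt{\log\log n/n})$ w.p.1, which gives the claim.

In the second case, choose $\gamma^*<\gamma<2\beta'<2\beta$, and let
$$p_j=\Pr\{|D-q'|>|h-q|^\gamma,\ 2^{-j-1}<|V|\le2^{-j}\}.$$
By (6) and the definition of $\gamma^*$, $\sum_j4^jp_j=\infty$. For large $j$ and $4^j\le n<4^{j+1}$, the event defining $p_j$ implies
$$|D-q'|>c2^{-j\gamma}\ge n^{-\beta'}\qquad\text{and}\qquad|V|\le2/\sqrt n.$$
The sets $B_n=\{|D-q'|>n^{-\beta'}\}$ therefore satisfy $\Lambda_n(2/\sigma)\ge4^jp_j$. Thus, for some $j_0$,
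$$J\ge G(2/\sigma)\sum_{j\ge j_0}\min\{1,4^jp_j\}=\infty.$$
Theorem 1 gives $|I_n-q'|>n^{-\beta'}$ i.o. w.p.1, and $\beta'<\beta$. □

Theorem 1 also resolves logarithmic factors and constants. In the next example A2 fails, but the estimator is strongly consistent and has error of order $n^{-1/2}$ in distribution. Its almost sure error is nevertheless of larger order than that of the sample quantile.

**Example 2.** Let $h=X_1e^{\theta X_2}$ be a return with lognormal volatility, where $\theta>0$ and $X_1,X_2$ are independent standard normal variables. Take $\alpha=1/2$. Then A1 holds, $q=q'=0$, and $D=hX_2$. We show that $\sqrt nI_n$ is bounded in probability, while
$$\limsup_{n\to\infty}\frac{\sqrt n\,|I_n|}{\sqrt{\log n\,\log\log n}}=\sqrt\pi\,e^{-\theta^2/2}\quad\text{w.p.1.} \tag{10}$$

The joint density of $(h,X_2)$ at $(y,x)$ is
$$\frac1{2\pi}\exp\left(-\tfrac12y^2e^{-2\theta x}-\theta x-\tfrac12x^2\right).$$
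It is at most $Ce^{-(x+\theta)^2/2}$ everywhere, and at least $ce^{-(x+\theta)^2/2}$ for $|y|\le1$ and $x\ge0$. The upper bound, (6) and Lemma 4 show that $X_{2,\tau_n}$ is bounded in probability. Hence so is $\sqrt nI_n=\sqrt n\,\hat q_nX_{2,\tau_n}$.

Put $s=\sigma/f(0;\theta)=\sqrt{\pi/2}\,e^{-\theta^2/2}$ and $\ell_n=\sqrt{2\log\log n}$. The series $\sum_nG(\mu\ell_n)/n$ converges exactly when $\mu>1$. For $\kappa>0$, consider
$$B_n=\left\{|D|>\kappa s\ell_n\sqrt{\log n/n}\right\}.$$
These sets are nondecreasing from some index on, and we take the earlier ones to be empty.

If $\kappa>1$, choose $1<\mu<\lambda<\kappa$. For large $n$, the bound $|V|\le\sigma\mu\ell_n/\sqrt n$ implies $|h|\le\lambda s\ell_n/\sqrt n$ by (6). Membership in $B_n$ then requires $|X_2|>(\kappa/\lambda)\sqrt{\log n}$, so
$$\Lambda_n(\mu\ell_n)\le n^{(1-\kappa^2/\lambda^2)/2+o(1)}.$$
The $n$th term of (1) is at most $[G(0)\Lambda_n(\mu\ell_n)+G(\mu\ell_n)]/n$, and hence $J<\infty$.

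If $\kappa<1$, choose $\kappa<\lambda<\mu<1$. For large $n$, the event
$$\left\{\lambda s\ell_n\le\sqrt n\,h\le\lambda s\ell_n+1,\ \ X_2>(\kappa/\lambda)\sqrt{\log n}\right\}$$
implies $Z\in B_n$ and $|V|\le\sigma\mu\ell_n/\sqrt n$. Its probability is $n^{-(1+\kappa^2/\lambda^2)/2+o(1)}$, which eventually exceeds $1/n$. The $n$th term of (1) is then at least $G(\mu\ell_n)/n$, and hence $J=\infty$. Theorem 1 now gives (10).

## 4. Conclusion

For one growing i.i.d. sample, the series (1) determines which monotone error bounds the unbatched IPA estimator eventually obeys. Under A1, the weakest possible replacement for A2 in the strong consistency result of Jiang and Fu (2015) is the inverse-square condition of Theorem 2, and Theorem 3 gives the exact almost sure rate exponent. The examples show that the limit distribution is an unreliable guide to these properties. An estimator whose error is of order $n^{-1/2}$ in distribution may exceed the usual iterated logarithm bound by an unbounded factor, or may fail to converge almost surely at all.

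## Appendix

### A. Proof of Lemma 3

Let $\bar\Phi$ be the standard normal tail function, so that $\bar\Phi(x)\le e^{-x^2/2}$ for $x\ge0$. For $x\ge1$, we use the elementary bounds
$$xe^{-x^2/2}\le G(x)\le2xe^{-x^2/2},\qquad\frac{c\,e^{-x^2/2}}x\le\bar\Phi(x)-\bar\Phi(x+1/x)\le\bar\Phi(x)\le\frac{e^{-x^2/2}}x. \tag{11}$$

Replacing $r_n$ by $\min\{r_n,n^{1/20}\}$ preserves the monotonicity assumption and the convergence or divergence of the series. Since w.p.1 $|Y_n|<n^{1/20}$ eventually, it is enough to treat the truncated sequence.

Suppose that $r_n\le K$ for infinitely many $n$. For each such $n$, we have $r_m\le2K$ on $[n,4n]$, so the series diverges. With probability at least $\bar\Phi(K+1)$, we have $Y_n\ge K+1$ for infinitely many such $n$. Tail triviality makes this probability one, as (ii) requires.

We may therefore assume $r_n\to\infty$. After discarding finitely many indices, $3\le r_n\le n^{1/20}$, and in particular $\epsilon_n\le1/r_n$.

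**Part (i).** Fix a large $n_0$. Let $T$ be the first $n\ge n_0$ with $|Y_n|\ge r_n-1/r_n$, and put
$$H=\sum_{m\ge n_0}\frac{Y_m^2}m\,\mathbf 1\{|Y_m|\ge r_m-8/r_m\}.$$
Since $G(x-8/x)\le CG(x)$ for $x\ge3$,
$$\mathbb E[H]=\sqrt{2/\pi}\sum_{m\ge n_0}\frac{G(r_m-8/r_m)}m\le C\sum_{m\ge n_0}\frac{G(r_m)}m .$$

On $\{T<\infty\}$, write $r=r_T$. By the strong Markov property and scaling, the event
$$|W(t)-W(T)|\le\sqrt T/r\quad\text{for all }t\in[T,\,T+T/r^2]$$
has conditional probability $p_0=\Pr\{\sup_{t\le1}|W(t)|\le1\}>0$. On this event, every integer $m$ in that interval satisfies
$$|Y_m|\ge\frac{r-2/r}{\sqrt{1+r^{-2}}}\ge r-\frac3r\ge\frac{2r}3,\qquad r_m\le r\sqrt{1+r^{-2}}\le r+\frac1r\le2r.$$
In particular, $r_m-8/r_m\le r-3/r\le|Y_m|$. There are at least $T/r^2$ such integers, all at most $2T$, so $H\ge2/9$. Thus $\Pr\{T<\infty\}\le9\mathbb E[H]/(2p_0)$, which tends to zero as $n_0\to\infty$.

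**Part (ii).** Put
$$b_n=r_n+1/r_n,\qquad A_n=\{b_n\le Y_n\le b_n+1/b_n\},\qquad d(k,l)=|\log(k/l)|.$$
Then $9\le b_n^2\le4n$, and $\sum_nG(b_n)/n=\infty$ by (11). It suffices to show that $A_n$ occurs i.o. w.p.1.

As $b_n\to\infty$, the indices can be listed in order of nondecreasing $b_n$. Write $k\prec l$ if $k$ is listed before $l$. Go through the list and keep $l$ if and only if
$$b_l^2+3\le b_k^2\,(1+d(k,l)/2)\quad\text{for every kept }k\prec l. \tag{12}$$
Let $\mathcal K$ be the set of kept indices.

We first show that $\sum_{k\in\mathcal K}\Pr\{A_k\}=\infty$. For every $m$ there is a $k\in\mathcal K$, possibly $m$ itself, with
$$b_m\ge b_k\qquad\text{and}\qquad b_m^2>b_k^2+b_k^2d(k,m)/2-3.$$
Put $\lambda_k=b_k^2/8>1$. Since $xe^{-x^2/4}$ decreases for $x\ge3$, (11) gives
$$G(b_m)\le Cb_ke^{-b_k^2/2}e^{-\lambda_kd(k,m)}.$$
Comparison with integrals on either side of $k$ gives
$$\sum_{m\ge1}\frac{e^{-\lambda_kd(k,m)}}m\le\frac1k+\frac2{\lambda_k}\le\frac{20}{b_k^2}.$$
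Consequently,
$$\infty=\sum_m\frac{G(b_m)}m\le C\sum_{k\in\mathcal K}\frac{e^{-b_k^2/2}}{b_k}\le C\sum_{k\in\mathcal K}\Pr\{A_k\}.$$

Next, take $k\prec l$ in $\mathcal K$ and write $d=d(k,l)$. Given $Y_l$, the variable $Y_k$ is normal with mean $e^{-d/2}Y_l$ and variance $1-e^{-d}$. On $A_l$, (12) gives $Y_l^2\le b_l^2+3\le b_k^2e^{d/2}$. Hence
$$\Pr\{A_k\mid A_l\}\le\bar\Phi\left(\frac{b_k(1-e^{-d/4})}{\sqrt{1-e^{-d}}}\right). \tag{13}$$
If $d\ge8\log b_l$, the argument of $\bar\Phi$ is at least $b_k-1/b_k$. In that case (11) gives $\Pr\{A_k\mid A_l\}\le C\Pr\{A_k\}$.

If $d<8\log b_l$, we use $1-e^{-d}\le4(1-e^{-d/4})$ and $b_k^2\ge b_l^2/(1+d/2)$ in (13), and obtain
$$\Pr\{A_k\mid A_l\}\le\exp\left(-\frac{c\,b_l^2\min\{d,1\}}{1+d/2}\right).$$
By (12), any two of the kept indices listed up to and including $l$ are at $d$-distance at least $b_l^{-2}$. For fixed $l$, treating $d\le1$ and $d>1$ separately, the sum of the last bound over these $k$ is at most
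$$2\sum_{j\ge1}e^{-2cj/3}+16\,b_l^2\log b_l\,\exp\left(-\frac{c\,b_l^2}{1+4\log b_l}\right)\le C,$$
uniformly in $l$.

Let $S_N$ be the sum of $\Pr\{A_k\}$ over the first $N$ kept indices. We have shown that $S_N\to\infty$ and that, over the same indices,
$$\sum_{k,l}\Pr\{A_k\cap A_l\}\le C(S_N+S_N^2).$$
The theorem of Kochen and Stone (1964) states that, when $S_N\to\infty$, the probability that infinitely many of the events occur is at least $\limsup_NS_N^2/\sum_{k,l}\Pr\{A_k\cap A_l\}$. This probability is therefore positive, and by tail triviality it is one. □

### B. Proof of Lemma 4

By symmetry, $\Pr\{Z_{\tau_n}\in B\}=n\Pr\{\tau_n=1,\ Z_1\in B\}$. Conditioning on $(V_1,Z_1)$ gives the stated formula.

Put $m=n-1$, $k=\lceil\alpha n\rceil-1$, $p=k/m$ and $u=\alpha+v$, so that $|p-\alpha|\le1/m$. For large $n$,
$$g_n(v)=n\Pr\{\mathrm{Bin}(m,p)=k\}\,e^{-m\,\mathrm{KL}(p,u)},$$
where $\mathrm{KL}(p,u)=p\log\frac pu+(1-p)\log\frac{1-p}{1-u}$. By Stirling's formula, the factor before the exponential lies between $c\sqrt n$ and $C\sqrt n$. We also have the standard inequalities
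$$2(p-u)^2\le\mathrm{KL}(p,u)\le\frac{(p-u)^2}{u(1-u)}.$$
The first gives $m\,\mathrm{KL}(p,u)\ge nv^2-3$. The second shows that $m\,\mathrm{KL}(p,u)$ is bounded when $n$ is large and $|v|\le n^{-1/2}$. This proves both estimates for large $n$. Since $g_n\le n$ and $|v|\le1$, enlarging $C$ extends the upper bound to all $n$. □
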